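# EXACT RETRIEVAL WITH LOOPED TRANSFORMERS: UNAMBIGUITY, COMPLETENESS, AND STORAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Looped transformers can parse unambiguous grammars with less storage than is known for general grammars, because each chart item has only one witness. We prove a converse: every uniform logarithmic-depth deduction with unique witnesses reduces to parsing a fixed unambiguous grammar. On the complexity side, this gives $\mathsf{LOG(UCFL)}=\mathsf{UnambSAC}^1$. One inclusion has been known since 1990; the other has, to our knowledge, remained open. On the transformer side, the same class is exactly what polynomial padding and $\mathcal O(\log n)$ loops compute when each attention read has at most one match and an unmatched read blocks its token. The main difficulty is that the grammar must be unambiguous on every word, including corrupted encodings that it cannot detect. We resolve this by making any two competing parses check each other's choices. The method also embeds iterated triangle search on $N$-vertex graphs into unambiguous parsing at length $N^{1+o(1)}$, which identifies a concrete obstacle to quadratic storage.

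## 1 INTRODUCTION

A looped transformer gains depth by reapplying one block and gains working memory from padding tokens. Logarithmically many loops and polynomial padding suffice for every context-free language (Jerad et al., 2026). Under strictly causal attention and polylogarithmic looping, Anonymous (2026) obtains three different storage bounds: $\mathcal O(n^2)$ for deterministic languages, $\mathcal O(n^{\omega+\varepsilon})$ for unambiguous languages, and $\mathcal O(n^{2\omega+\varepsilon})$ in general. Here $\omega$ is the matrix-multiplication exponent. To understand these differences, one needs to know what computations each kind of grammar can force a parser to perform.

For two of the classes, the answer is classical. Up to logspace reductions, general context-free recognition captures the circuit class $\mathsf{SAC}^1$ (Venkateswaran, 1991). Deterministic recognition captures logarithmic time on owner-write parallel machines (Dymond & Ruzzo, 2000). Unambiguous recognition lies in $\mathsf{UnambSAC}^1$, where no OR gate ever receives two true inputs (Lange & Rossmanith, 1990), but a converse has been missing. A reduction controls only the words that it writes, whereas its target grammar must be unambiguous on all words. The usual encodings become ambiguous once a circuit description is corrupted.

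> **RQ1** *Exactly which parallel computations, and which uses of attention, are instances of unambiguous parsing?*

We prove the converse and identify the corresponding transformers (Theorem 3.1). Each choice in our encoding carries a certificate of validity. A parse that takes the choice checks half of the certificate, and a parse that declines it checks the other half. Two parses can therefore disagree only on valid choices. A tagging scheme then prevents the disagreement from ever being erased. Table 1 places the result beside the classical characterizations.

> **RQ2** *What would a quadratic-storage parser for all unambiguous grammars have to compute?*

Anonymous (2026, Appendix C) considers quadratic storage and rules out two particular representations. We give a reduction that applies to every parser. A fixed unambiguous grammar can express a long sequence of dependent triangle searches, each with $N^3$ candidates, in a word of length $N^{1+o(1)}$ (Theorem 4.1). This reduction does not prove an unconditional storage lower bound, and the quadratic-storage question remains open.

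**Implications.** Unambiguity on all words looks much stronger than uniqueness of witnesses on the intended inputs. For uniform logarithmic-depth computation, the two have the same power up to logspace reductions. In this sense, grammatical ambiguity corresponds exactly to ties in retrieval attention.

## 2 Background and Computational Model

### 2.1 Languages and Circuits

A context-free language (CFL) is unambiguous (a UCFL) if some grammar gives each of its words exactly one parse tree. It suffices to exhibit a pushdown automaton with at most one accepting run per word, since the standard conversion to a grammar matches runs with trees (Autebert et al., 1997). We write $\mathsf{LOG}(\mathcal C)$ for the languages that are logspace many-one reducible to a member of $\mathcal C$.

The class $\mathsf{SAC}^1$ is defined by logspace-uniform circuits of polynomial size and depth $\mathcal O(\log n)$. They have binary AND gates and unbounded OR gates, and their leaves are constants or tests $x_i=\sigma$. The subclass $\mathsf{UnambSAC}^1$ requires that, on every input, each OR gate has at most one true input.

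### 2.2 Rule Systems and Witnesses

A *rule system* of depth $d$ has finitely many items, arranged in levels $0,\dots,d$. Some level-zero items are axioms, and one level-$d$ item is the goal. A rule is a triple $g\leftarrow a,b$, whose premises $a,b$ lie one level below $g$. The premises may coincide.

An item is *true* if it is an axiom or has a rule with two true premises. Otherwise it is *false*. The system has *unique witnesses* if each item has at most one rule with two true premises.

### 2.3 Attention Model

A *retrieval transformer* has polynomially many positions, consisting of the input followed by padding, and $\mathcal O(\log n)$ layers. Each position either holds an $\mathcal O(\log n)$-bit state or is *blocked*. Initially no position is blocked, and its state depends on $n$, its index, and its symbol.

In each layer, a position's state determines whether it reads. A reading position tests a *match relation* between its own state and the state of each earlier unblocked position. It then updates its state using the value offered by a match. If there is no match, it becomes permanently blocked. A position that does not read updates its state alone. The input is accepted if the last position ends unblocked in an accepting state.

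All these maps and relations are computable in $\mathcal O(\log n)$ space, given $n$ and the layer number. A looped constant-depth block is a special case, and several heads can be executed in consecutive layers. Matching may mean equality of query and key, or an attention score above a threshold.

The transformer is *unique* if, on every input, each read has at most one match. It is *tie-consistent* if all matches of each read offer the same value.

## 3 Unambiguous parsing captures unique retrieval

**Theorem 3.1** (Characterization of unambiguous parsing)**.** *For a language $\mathcal L$, the following are equivalent:*

(i) *$\mathcal L$ is logspace many-one reducible to a fixed unambiguous context-free language.*

(ii) *$\mathcal L\in\mathsf{UnambSAC}^1$.*

(iii) *A unique retrieval transformer recognizes $\mathcal L$.*

(iv) *A logspace machine maps every input $x$ to a rule system with unique witnesses and depth $\mathcal O(\log|x|)$, whose goal is true exactly when $x\in\mathcal L$.*

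Table 1: **Logspace closures of the three grammar classes.** All computations have polynomial size and logarithmic depth.

| Grammar | Parallel model | Reads | Source |
|---|---|---|---|
| Deterministic | Owner-write PRAM | By address | Dymond & Ruzzo (2000) |
| Unambiguous | $\mathsf{UnambSAC}^1$ | By content, at most one match | **Theorem 3.1** |
| General | $\mathsf{SAC}^1$ | By content, consistent ties | Venkateswaran (1991); Corollary 3.2 |

The new implication is from (iv) to (i). We outline it here and give the full proof in Sections A and B.

**Menus and competing parses.** Following Greibach (1973), a word lists menus of stack actions, and a parse selects one action from each menu. Our actions replace a goal by the premises of a rule. On a corrupted word, a menu might contain an invented rule or repeat a real one.

We attach to each action a computation history showing that it is valid. One pushdown run cannot check all consecutive steps of this history, but it can check alternate steps. The run that selects the action checks one set of steps, and every run that passes over it checks the other. A strictly increasing stack cursor excludes repeated actions. If two accepting runs select different entries, both actions must therefore be valid and distinct (Lemma A.1).

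**Tags and persistent disagreement.** An action selected by both runs is never fully checked. It could discharge a false goal and let the runs merge. We prevent this by pushing each premise twice. One copy inherits its parent's tag, and the other is tagged with the rule just used.

When two runs first choose different rules, uniqueness gives one of them a false premise. The tags ensure that this run always retains a false goal whose label differs from the other run's label at the same height. No shared action can pop both labels, and no valid action can discharge a false goal without creating another. The stack never empties (Proposition B.1).

**Consequences.** Any class closed under logspace reductions that contains the UCFLs also contains every language of a unique retrieval transformer. The theorem also locates the role of ties.

**Corollary 3.2** (Ties and ambiguity)**.**

(i) *Tie-consistent retrieval transformers recognize exactly $\mathsf{LOG(CFL)}$. They are no more powerful than unique retrieval transformers if and only if every CFL is logspace reducible to a UCFL.*

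(ii) *If every read of a retrieval transformer has exactly one match, then both its language and the complement belong to $\mathsf{LOG(UCFL)}$.*

## 4 Storage and Triangle Search

Theorem 3.1 permits polynomial growth in word length. To say something about storage exponents, we need a reduction that keeps the word short.

### 4.1 Triangle Walks

A *triangle family* assigns to each seed $z$ positive integers $r,T$, with $r+\log T\le|z|$, and tripartite graphs $H_{z,1},\dots,H_{z,T}$. Each part is a copy of $\mathbb F_3^r$ and has $N=3^r$ vertices. Every vertex carries a Boolean vector of length $|z|$. Vertices in different parts are adjacent when their vectors have disjoint supports. We require that $r$, $T$, and each vector are computable in logspace from the seed and the relevant indices. We also require that every $H_{z,t}$ has at most one triangle.

A *walk* holds a pair $(a,b)\in\mathbb F_3^r\times\mathbb F_3^r$. In round $t$, it first replaces the pair by $(a+b,a-b)$. If the resulting pair $(a,b)$ extends to a triangle $(a,b,c)$ of $H_{z,t}$, the walk moves to $(a,c)$. Otherwise it stops. The *walk problem* asks whether a given initial pair leads to a given final pair after all $T$ rounds.

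### 4.2 A Nearly Length-Preserving Reduction

**Theorem 4.1** (Triangle walks in unambiguous parsing)**.** *For every triangle family, there is a fixed unambiguous grammar such that each instance of the walk problem reduces to membership of one word of length*

$$NT\,|z|^{\mathcal O(1)}. \tag{1}$$

*The word can be constructed with work bounded by (1) and depth $\operatorname{polylog}(NT|z|)$.*

**Registers and mixing.** The left half of the word carries $a$, and the right half carries $b$. Each menu then has $\mathcal O(N)$ entries, although the walk has $N^2$ states. The linear map turns a disagreement in one register into a disagreement in both. Two runs could merge only after exhibiting two real triangles in one graph (Section C).

**Consequence for quadratic storage.** Take $T,|z|\le N^{o(1)}$, with $T$ larger than any power of $\log N$. Following the walk takes $T$ dependent rounds. Alternatively, one can find the triangle of every graph in parallel, using $N^{\omega+o(1)}$ work.

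Heads that retrieve or average by key equality can be simulated by sorting. Suppose that such heads parse every UCFL with $n^{2+o(1)}$ storage and polylogarithmically many loops. Theorem 4.1 then solves all these walk problems with $N^{2+o(1)}$ work in polylogarithmic depth. We know no way to do this short of detecting triangles with essentially quadratic work.

## 5 RELATED WORK

**Looped transformers and parsing.** Merrill & Sabharwal (2025) characterize padded, looped averaging-hard-attention transformers by threshold circuits. Jerad et al. (2026) and Anonymous (2026) give context-free constructions. Lemmas B.6 and B.7 of the latter derive unique witnesses and unique dependency paths from unambiguity. Our starting point was whether those consequences can be reversed.

**Unambiguous parallel computation.** Rytter (1987) recognizes UCFLs in logarithmic time without write conflicts, and Lange (1993) characterizes exclusive-write computation by circuits. Lange & Rossmanith (1990) and Niedermeier & Rossmanith (1995) relate unambiguous circuits to auxiliary pushdown automata and show that (i) implies (ii) in Theorem 3.1. We include a proof of that known direction using the balancing method of Ruzzo (1980). Chytil et al. (1991) study processor counts, and Inaba (2026) studies sequential parsing of random words.

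**Encodings and graph search.** Menus of stack actions come from Greibach (1973) and Sudborough (1978). Splitting a computation history into two context-free checks is due to Hartmanis (1967). Our additions are the assignment of these checks to competing parses, and the tagging and mixing arguments that handle unchecked shared choices. Alman & Vassilevska Williams (2020) study triangle detection in graphs defined by disjoint supports, without our uniqueness requirement.

## 6 CONCLUSION

Unambiguous parsing, unambiguous semi-unbounded circuits, and logarithmic-depth unique retrieval define one complexity class. This supplies the missing middle case between the deterministic and general characterizations. The same construction shows that short words of an unambiguous grammar can express iterated triangle search, which any quadratic-storage parser would have to parallelize.

## REPRODUCIBILITY STATEMENT

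All results are theoretical. Sections A–C contain the proofs, and Section D states their limits.

## A MENUS CHECKED BY COMPETING PARSES

Fix a finite stack alphabet $\Gamma$. An *instruction* either pushes a symbol, or pops a symbol and requires it to lie in a specified subset of $\Gamma$. A pop is *exact* if that subset is a singleton. An *action* is a word of instructions.

A *format* is a regular language of action sequences, written with separators. A sequence is *legal* if it belongs to the format and takes the empty stack to the empty stack without failing.

**Lemma A.1** (Mutual checking)**.** *Fix a format and a logspace-decidable set of actions, called valid. There is a pushdown automaton with the following properties.*

(a) *Each accepted word has a run-independent division into blocks, and each block into slots that name actions. An accepting run selects one slot per block. The selection determines the run, and its actions form a legal sequence.*

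(b) *If two accepting runs on the same word select different slots in a block, those slots name distinct valid actions.*

(c) *Suppose a list of menus is given, each consisting of finitely many valid actions or of one arbitrary action. A logspace machine can write a word that is accepted exactly when some selection from the menus is legal. An action of length $s$ contributes $(s+2)^{\mathcal O(1)}$ symbols.*

*Proof.* **(i) Histories.** Choose a prefix-free binary code for actions: an initial 1, fixed-length instruction codes, and an end code. With $R$ denoting reversal, put

$$Y=\{\operatorname{code}(\alpha)^R\,@\,\alpha:\alpha\text{ is valid}\}.$$

A deterministic one-tape machine decides $Y$ in polynomial time, using only its input cells and endmarkers. It simulates the logspace decider, keeping that machine's work tape and input-head mark on extra tracks. Each configuration has a logarithmic-size description given the input, so the history can be printed in logspace.

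Attach the state to the scanned cell, and let halting configurations repeat. The successor $\operatorname{next}(C)$ is then computed by a fixed rule on three adjacent symbols. Extend this rule arbitrarily to malformed configurations.

A slot has the regular syntax

$$\langle\,\mu\;\#\;y\;\#\;C_0^R\;\#\;C_1\;\#\;C_2^R\;\#\cdots\#\;C_{2m-1}\,\rangle,\qquad y=u\,@\,\alpha. \tag{2}$$

Here $m\ge1$, the word $u$ is binary, $\alpha$ is the named action, and $\mu$ is a cursor move defined below. Separators delimit blocks, and an endmarker ends the word. Define two tests.

- The *passing test* requires that $C_0$ is the initial configuration on $y$, that $C_{2i}=\operatorname{next}(C_{2i-1})$ for $1\le i<m$, and that $C_{2m-1}$ is accepting.
- The *selection test* requires that $C_{2i+1}=\operatorname{next}(C_{2i})$ for $0\le i<m$.

Each test compares disjoint pairs of adjacent fields with opposite orientations. It can be performed deterministically above a temporary stack marker: push the first field, and pop it against the second while keeping a constant-size window in the finite control. The selection test does not use $y$. If both tests succeed, the slot contains an accepting history, so $y\in Y$.

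**(ii) The automaton.** At the start of a block, push a marker and a binary *cursor*, initially $0$, above the data stack. A move $\mu={\uparrow}^j v$, with $v$ binary, pops $j$ cursor bits. It then pops a further cursor bit, which must be 0, and pushes $1v$.

Until a slot has been selected, execute the move of each slot and choose whether to pass or select it. To pass, perform the passing test. To select, do the following:

1. Pop the whole cursor against $u$, requiring it to equal $u^R$, and remove the marker.
2. Execute $\alpha$ on the data stack, and feed it to a deterministic automaton for the format.
3. Perform the selection test.

On the remaining slots of the block, ignore the moves and perform the passing test. Reject if a block ends without a selection. At the endmarker, require an empty data stack and an accepted format. The only nondeterminism is the choice to pass or select, which proves (a).

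**(iii) Two runs.** Suppose that two accepting runs select different slots of one block. Each slot is selected by one run and passed by the other. Both slots therefore satisfy both tests. Their actions are valid, and the cursor at each slot equals the code of its action.

Every move changes a cursor $p0s$ into $p1v$, so cursors strictly increase lexicographically. The run that selects later executes all moves up to its own slot. The two cursors differ, and hence so do the actions. This proves (b).

**(iv) Encoding.** Sort each menu by code. By prefix-freeness, consecutive codes have the forms $p0s$ and $p1v$, so one move connects them. One move also connects the initial cursor to the first code. In each slot, write $y=\operatorname{code}(\alpha)^R@\alpha$ and its true history, padded to an even number of configurations.

Every slot satisfies the selection test, and every valid slot satisfies the passing test. The slot of a singleton menu need never be passed. Thus exactly the legal selections give accepting runs. Sorting and printing take logarithmic space, and the stated length bound follows. □

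In both applications, a *record* is a string enclosed in brackets, with no brackets inside. Our formats permit only pushes and pops of whole records, and brackets are always tested exactly. These are regular conditions, and they ensure that the data stack is a list of records after every action.

## B CHARACTERIZATION: DETAILS AND PROOFS

Section B.1 proves that (iv) implies (i) in Theorem 3.1. Section B.2 proves the equivalence of (ii), (iii), and (iv). Section B.3 proves that (i) implies (iv).

### B.1 From Unique Witnesses to a Grammar

**Proposition B.1** (Tagged deduction)**.** *Suppose a logspace machine maps every $x$ to a rule system $\mathcal S_x$ with unique witnesses and depth $d=\mathcal O(\log|x|)$. Then the truth of its goal is logspace reducible to a fixed UCFL.*

*Proof.* **(i) Labels and actions.** Give the items and rules of $\mathcal S_x$ distinct $k$-bit names, where $k=\mathcal O(\log|x|)$. A *label* is a record $[x,t,g,\tau]$, in which $g$ is a level-$t$ item and $\tau\in\{0,1\}^k$ is its *tag*. Call the label false if $g$ is false in $\mathcal S_x$.

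For all $x$ and $\tau$, declare the following actions valid.

- For an axiom $g$, pop $[x,0,g,\tau]$.
- For a rule $e=(g\leftarrow a,b)$ at level $t$, pop $[x,t,g,\tau]$ and push, in order,

$$[x,t-1,a,\tau],\quad[x,t-1,a,e],\quad[x,t-1,b,\tau],\quad[x,t-1,b,e]. \tag{3}$$

Validity is decidable in logspace because the action contains $x$. The format requires the first action to push one record. Each later action pops one record, using exact pops, and pushes any number of records. Apply Lemma A.1.

**(ii) The reduction.** Define sequences of levels by $E_0=(0)$ and $E_t=(t)E_{t-1}^4$. The first menu consists of the action pushing $[x,d,\mathrm{goal},0^k]$. For each entry $t$ of $E_d$, append the menu of all valid actions for $x$ at level $t$.

By induction on $t$, the menus of $E_t$ can be executed with a level-$t$ label on top of the stack exactly when its item is true. Their net effect is to remove that label. A legal selection therefore exists exactly when the goal is true.

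There are $\mathcal O(4^d)$ menus of polynomial size. A counter with $d$ base-four digits enumerates them in logspace.

**(iii) Alignment on arbitrary words.** Suppose that some word, not necessarily produced by the reduction, has two distinct accepting runs. Call two records *aligned* if they are equal, or if they are labels with the same $x$ and $t$.

After each block, the two stacks have equal heights and are aligned record by record. A shared slot clearly preserves this property. If the slots differ, both actions are valid by Lemma A.1(b). They pop aligned labels, so they push equally many aligned labels.

Consider the first block in which the selections differ. Before it, the stacks are identical. The two distinct valid actions pop the same label, so they use different rules $e,e'$ for the same item of the same system. Since witnesses are unique, at least one rule has a false premise. Name the runs so that $e$ is such a rule and belongs to the first run.

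**(iv) A disagreement that cannot disappear.** Call a stack height *bad* if the two runs hold different labels there and the first run's label is false. The copy of the false premise tagged with $e$ creates a bad height, because the second run has tag $e'$ there.

A bad height is unchanged until its records are popped. They differ and pops are exact, so the runs must then select different slots. Both actions are therefore valid. The first run's item is not an axiom. Thus the common level is positive, and the runs use rules $f,f'$. The rule $f$ has a false premise, since its conclusion is false.

- If $f\ne f'$, the copy of that premise tagged with $f$ creates a bad height.
- If $f=f'$, the popped labels have the same item, so their tags differ. The copy of the false premise with the inherited tag creates a bad height.

A bad height therefore exists after every subsequent block. This contradicts acceptance with an empty stack. Every word has at most one accepting run, so the language is unambiguous. □

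### B.2 Circuits, Rule Systems, and Attention

**Lemma B.2** (Equivalent parallel models)**.** *Conditions (ii), (iii), and (iv) of Theorem 3.1 are equivalent.*

*Proof.* **(i) Circuits to systems.** Let $d$ bound the circuit depth. Use an item $(g,t)$ for every gate $g$ and $0\le t\le d$. True leaves give axioms at level zero, and each leaf has a rule copying its truth to the next level. An AND gate has one rule, from its two inputs at the preceding level. An OR gate has one rule for each input, using that input twice.

By induction, $(g,t)$ is true only if $g$ is true, and the converse holds once $t$ reaches the depth of $g$. Witnesses are unique, and the output at level $d$ is the required goal.

**(ii) Systems to circuits.** First, every logspace predicate is in $\mathsf{UnambSAC}^1$. Make its deterministic machine repeat halting configurations, with a single accepting configuration. The statement that $c$ leads to $c'$ in exactly $2^i$ steps is an OR over midpoints, at most one of which succeeds. For $i=0$, it depends on one input symbol.

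Now add copying rules so that the depth and goal name of $\mathcal S_x$ depend only on $|x|$. A level-zero gate tests whether its item is an axiom. At each higher level, give every possible item name an OR gate over all pairs of premise names. Each term is the AND of the two premises and the logspace predicate that this rule belongs to $\mathcal S_x$. Unique witnesses make the OR gates exclusive. The total depth is $\mathcal O(\log|x|)$.

**(iii) Transformers to systems.** Use items $(t,u,h)$, meaning that position $u$ is unblocked with state $h$ after layer $t$. The initial states are axioms. Suppose that $h$ reads in layer $t$, matches $g$, and updates to $h'$. For every $v<u$, include

$$(t,u,h')\leftarrow(t-1,u,h),\ (t-1,v,g).$$

For a state that does not read, include its update with the old state as both premises.

By induction, the true items are exactly the actual unblocked states. A successful rule must use the actual reader state and its only match, so witnesses are unique. One further level derives the goal from any accepting state of the last position.

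**(iv) Circuits to transformers.** Unroll the circuit into levels as in part (i). Allocate a position to each gate and to each wire entering an OR gate. Order the positions topologically after the input, with the output last.

Input position $i$ offers the key $(i,x_i)$, and a leaf testing $x_i=\sigma$ queries $(i,\sigma)$. A true constant makes no read, and a false constant queries an unused key. Each gate offers its own name. An AND gate queries its two inputs in successive layers. A wire entering an OR gate $g$ offers the key $(\mathrm{in},g)$ and queries its source. In the next layer, $g$ queries $(\mathrm{in},g)$.

Assign two layers to each circuit level. After its reads, a position is unblocked exactly when its gate or wire is true. Gate names are distinct, and at most one wire entering an OR gate survives. Every read therefore has at most one match. □

### B.3 From a Grammar to Unique Witnesses

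**Lemma B.3** (Balanced parsing)**.** *Condition (i) of Theorem 3.1 implies condition (iv).*

*Proof.* **(i) Trees and contexts.** Fix a reduced unambiguous grammar in Chomsky normal form, and let $w$ be the output of the reduction. Handle the empty word directly. A tree item $u=A[i,j)$ asserts that $A$ derives the indicated substring. Its size is $|u|=j-i$.

For nested spans, a context item $u/z$ asserts a partial parse of $u$ whose only unexpanded leaf is $z$. Its size is $|u|-|z|$. The hole $z$ need not be true. Trees of size one and contexts of size zero have known truth values.

Each item has at most one parse or partial parse. For a context, fill the hole with a fixed terminal tree. In either case, embed the result in a fixed start context. Nodes are determined by their spans, so the hole remains identifiable. Distinct partial parses would thus give distinct parses of one word.

**(ii) Canonical decompositions.** For a tree item $u$ of size $s\ge2$, take the OR of all conjunctions

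$$(u/y)\wedge a\wedge b,\qquad |y|>s/2,\quad |a|,|b|\le s/2,$$

where a production splits $y$ into $a,b$. In a parse of $u$, exactly one node qualifies: the lowest node of size greater than $s/2$.

For a context item $u/z$ of size $s\ge1$, take the OR of all conjunctions

$$(u/y)\wedge(a/z)\wedge b,\qquad |y|-|z|>s/2\ge|a|-|z|,$$

where a production splits $y$ into $a,b$ in either order. Exactly one edge on the path to the hole crosses this size threshold.

Every true conjunction assembles a parse or partial parse of its conclusion. That parse is unique and determines the conjunction, so each OR has at most one true input.

**(iii) Depth.** For $s\ge1$, assign rank $2\lfloor\log_2s\rfloor+1$ to trees and $2\lfloor\log_2s\rfloor+2$ to contexts. Empty contexts have rank zero. Every premise has smaller rank than its conclusion. The network has polynomial size and depth $\mathcal O(\log|w|)$, and it can be generated in logspace. Part (i) of Lemma B.2 converts it to a rule system. □

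**Completion of Theorem 3.1.** Combine Proposition B.1 with Lemmas B.2 and B.3. □

**Proof of Corollary 3.2.** Without uniqueness, the translations in Lemma B.2 identify tie-consistent retrieval with $\mathsf{SAC}^1$. Consistency ensures that all matches derive the same next state. In the reverse translation, all positions can offer one constant value. Part (i) follows from $\mathsf{SAC}^1=\mathsf{LOG(CFL)}$ (Venkateswaran, 1991) and Theorem 3.1.

For part (ii), no position is ever blocked. Exchanging accepting and rejecting states therefore recognizes the complement, and Theorem 3.1 applies to both languages. □

## C TRIANGLE WALKS: DETAILS AND PROOF

**Proof of Theorem 4.1.**

**(i) Records and format.** We use digits from $\mathbb F_3$ and a separate two-symbol alphabet for vector bits. All pops are exact, except for a wildcard that accepts either vector bit. For a vector $v$, let $v^\perp$ be the pattern that requires zero where $v$ has a one and has wildcards elsewhere. It matches exactly the vectors whose supports are disjoint from that of $v$.

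The format consists of the following actions, in order:

1. One action pushing a record.
2. Any number of *left actions*. Each pops an old register, pushes a message, and pushes a new register.
3. One *center action*, popping a record and pushing a record.
4. Any number of *right actions*. Each pops a new register, pops a message, and pushes an old register.
5. One action popping a record.

Registers and messages are records. A legal sequence has equally many left and right actions. The $i$th left action and the $i$th right action from the end use the same message, and together they form *step $i$*. The right half is thus written in reverse time order.

**(ii) Valid actions.** Each round of the walk has $r$ mixing phases, one leaving phase, and one entering phase. Number all phases $p=1,\dots,T(r+2)$. In a valid action for phase $p$, the old register carries the *stamp* $(z,p-1)$. The message and new register carry $(z,p)$. Their remaining contents are listed in Table 2. Validity is decidable in logspace.

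Table 2: **Valid actions.** Here $a,b,c\in\mathbb F_3^r$ and $\alpha,\beta\in\mathbb F_3$. The vectors $v_a,v_b,v_c$ belong to the three parts of the current graph.

| Phase | Side | Old register | Message | New register |
|---|---|---|---|---|
| Mix $j$ | Left | $a$ | $(a_j,\beta)$ | $a$ with digit $j$ set to $a_j+\beta$ |
| Mix $j$ | Right | $b$ | $(\alpha,b_j)$ | $b$ with digit $j$ set to $\alpha-b_j$ |
| Leave, enter | Left | $a$ | $v_a$ | $a$ |
| Leave | Right | $b$ | $v_b^\perp$ | $v_b^\perp$ |
| Enter | Right | $v_c$ | $v_c^\perp$ | $c$ |

**(iii) The reduction.** Apply Lemma A.1. List the left menus for seed $z$ in increasing phase order and the right menus in decreasing order. Singleton outer menus specify the initial pair, and a singleton center menu specifies the final pair.

The mixing phases compute $(a+b,a-b)$. The leaving message checks the edge $ab$, the intermediate right register checks $bc$, and the entering message checks $ac$. Legal selections are therefore exactly the required walks.

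There are $\mathcal O(Tr)$ menus, each with at most $3N$ actions of length $\mathcal O(|z|)$. This gives (1). Each history can be printed independently in $\mathcal O(\log|z|)$ space, and hence with $|z|^{\mathcal O(1)}$ work in polylogarithmic depth. Parallel sorting and prefix sums assemble the word within the stated bounds.

**(iv) The first disagreement.** Suppose that an arbitrary word has two distinct accepting runs. They have the same number of blocks, so their steps occupy the same blocks. The outer and center actions are not valid actions. By Lemma A.1(b), both runs select the same slots there.

Define the *visible part* of a record or pattern by replacing each vector bit, or test of a vector bit, with a placeholder. A successful pop has the same visible part as the record it removes. From now on, agreement between the runs refers to visible parts.

Call a side *shared* at a step if both runs select the same slot, and *split* otherwise. We use three facts.

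- A shared side has agreeing old registers, messages, and new registers.
- A split side has two distinct valid actions.
- On each side, a valid action is determined by its visible old register and message, except for a right entering action.

At the first step with a split side, the old registers agree on both sides. The messages agree too. Otherwise both sides would be split and all four actions valid, and Table 2 would determine the visible message from the two old registers.

Hence the left side is shared, and the right side enters two different vertices. After this step, the following condition holds:

> $(\star)$ The registers agree on one side. On the other side, they carry the same end-of-round stamp and different elements of $\mathbb F_3^r$.

**(v) Persistence.** Assume $(\star)$. Let $X$ be the differing side, $Z$ the agreeing side, and $j$ the first digit at which the registers of $X$ differ. Whenever registers differ, another step must follow, because the center is shared. That side is then split, and its valid actions fix the stamp of the message.

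Before mixing phase $j$, side $X$ remains split, since digit $j$ is untouched. Side $Z$ remains shared. If it were split, its two valid actions would have the same old register and receive the same digit from $X$, so they would coincide.

In phase $j$, the messages differ. Side $Z$ is now split, with agreeing old registers, and all four actions are valid. The two pairs $(a_j,b_j)$ differ in exactly one entry. Consequently, both $a_j+b_j$ and $a_j-b_j$ differ between the runs. Later mixing phases leave these digits unchanged, so both sides remain split.

At the leaving phase, the runs therefore hold $a\ne a'$ and $b\ne b'$, and all four actions are valid. At the entering phase, the left side is still split. If the right side were also split, its valid actions would complete two triangles $(a,b,c)$ and $(a',b',c')$ in the same graph $H_{z,t}$. The definition of a triangle family excludes this. The right side is shared, and $(\star)$ holds again after the round.

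Thus $(\star)$ forces infinitely many steps in a finite word. This contradiction proves that the language is unambiguous. □

## D LIMITATIONS AND FUTURE WORK

Theorem 3.1 treats an unmatched read as blocking. It does not cover transformers that detect a miss and continue with a default value, or that average unequal values. Its grammar depends on the computation being encoded, and its polynomial overhead is not optimized. The grammars are also nonlinear, so the corresponding question for unambiguous linear languages (Buntrock et al., 1991) is not resolved.

Theorem 4.1 requires at most one triangle for every seed, and we do not prove that any such family is hard. Establishing that hardness, or finding a quadratic-work parallel algorithm for these walks, would be the next step on the storage question.
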